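# LOWER BOUNDS FOR MATRIX-FREE INERTIA-REVEALING REFORMULATIONS OF AUGMENTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly augmented form of a KKT system is positive definite exactly when the KKT matrix has correct inertia. Forsgren, Gill, and Griffin remove its ill-conditioning with a constraint preconditioner and leave the analysis of approximate preconditioners open. We determine how far such approximation can be taken, for this and every other reformulation in a general matrix-free model. An iteration applies a fixed linear operator built from $p$ Hessian products, $q$ Jacobian products, and arbitrary fixed linear maps. Its spectrum must be real and positive when the inertia is correct and must reveal wrong inertia, for all bounded data, including nearly rank-deficient Jacobians. Let the $(2,2)$ block be $-\mu I$, and let the dimensions be large relative to $p$, $q$, and the iteration count. Performance is measured on uniformly well-conditioned KKT matrices whose Jacobians have singular values in $[\sigma,1]$. For fixed $p$ and $\sigma$, and $\theta=\ln\frac{1+\sigma}{1-\sigma}$, we show that $(2+o(1))\theta^{-1}\ln(1/\mu)$ Jacobian products per iteration are necessary and sufficient for bounded conditioning as $\mu\to0$. For small $\mu$, the conjugate-gradient method needs $\Omega(\theta^{-1}\ln(1/\mu)\ln(1/\eta))$ Jacobian products in the worst case to reduce the error by a factor $\eta$, however they are divided between inner and outer iterations. The doubly augmented system with a Chebyshev inner iteration attains both bounds. The factor $\ln(1/\mu)$ disappears if the inertia need not be revealed. Related bounds are given when an approximate Jacobian is available. For a zero $(2,2)$ block and fewer constraints than variables, no such operator exists if $q$ is less than the number of constraints.

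**Key words.** interior methods, KKT systems, inertia, doubly augmented system, inexact constraint preconditioning, conjugate-gradient method, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65K05, 65Y20, 90C30

## 1. Introduction

We study the cost of solving equations $Bx=b$ by a conjugate-gradient method that can also recognize the inertia of

$$
B=\begin{pmatrix}H&-A^T\\-A&-D\end{pmatrix}. \tag{1.1}
$$

Here $H$ is symmetric, $A$ is $m\times n$, and $D$ is positive definite and diagonal. In an interior method, $H$ is the Lagrangian Hessian, $A$ is the constraint Jacobian, and the entries of $D$ for the active constraints are of the order of a parameter $\mu\to0$. The inertia of $B$ is *correct* if the condensed matrix

$$
C=H+A^TD^{-1}A
$$

is positive definite. Otherwise the Newton equations must be modified.

Forsgren, Gill, and Griffin [6] apply the preconditioned conjugate-gradient (PCG) method to the *doubly augmented* matrix $B_+$ with the constraint preconditioner $P$, where

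$$
B_+=\begin{pmatrix}H+2A^TD^{-1}A&A^T\\A&D\end{pmatrix},\qquad
P=\begin{pmatrix}M+2A^TD^{-1}A&A^T\\A&D\end{pmatrix}, \tag{1.2}
$$

and $M$ approximates $H$. Whatever the rank of $A$, the matrix $B_+$ is positive definite if and only if the inertia is correct. They prove that $P$ removes the ill-conditioning caused by $\mu$, and they note that the method remains valid if $P$ is applied only approximately. The effect of the approximation is left for future work [6, section 7].

One may hope to have inertia control, conditioning independent of $\mu$, and an inexpensive approximate preconditioner all at once, perhaps after replacing $B_+$ by a better reformulation. We show that this is impossible in a model that allows reformulations of any size and structure.

**1.1. Approximate constraint preconditioners.** Constraint preconditioners are analyzed by Keller, Gould, and Wathen [8]. For versions with an approximate Schur complement, see Perugia and Simoncini [12], Sesana and Simoncini [17], and Bellavia et al. [1]. Bergamaschi et al. [2] approximate the Jacobian instead. Schiela, Stöcklein, and Weiser [15] describe the practical dilemma: the projected conjugate-gradient method detects nonconvexity but needs accurate projections, whereas MINRES tolerates crude preconditioners.

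There are also many positive-definite reformulations of (1.1). Dollar et al. [4] place those of Bramble and Pasciak, Liesen and Parlett [10], Schöberl and Zulehner [16], and [6] in one family. These works estimate the eigenvalues for particular constructions. We know of no lower bound that applies to all of them.

Lower bounds for general linear systems go back to Nemirovsky and Yudin [11]; for recent randomized versions, see Dereziński, Epperly, and Meyer [3]. They are governed by the condition number, which for our KKT matrices is bounded independently of $\mu$. The closest result is that of Kelner et al. [9, Theorem 1.7], who show that a wide gap between two eigenvalue clusters costs a logarithmic factor. This explains a factor $\ln(1/\mu)$ for methods that see only products with $C$. It does not apply when $H$ and $A$ can be used separately, and then the equations can be solved without that factor. Our results show that requiring the operator to reveal the inertia brings the factor back.

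**1.2. The cost of inertia control.** Section 2 defines an *inertia-revealing scheme*: a fixed linear operator $T$, applied with $p$ Hessian products and $q$ Jacobian products, whose spectrum distinguishes correct from wrong inertia for all bounded data. The main example is the preconditioned matrix of a PCG method.

In section 3 we prove that, in sufficiently large dimension, every such scheme has eigenvalue ratio at least

$$
\frac{\sigma}{7\cdot14^{2p}\,q\,\mu}\left(\frac{1-\sigma}{1+\sigma}\right)^{q/2}
$$

on some well-conditioned KKT matrix with correct inertia and Jacobian singular values in $[\sigma,1]$. A large ratio need not imply slow convergence, so we also bound the PCG error directly. Section 4 shows that the method of [6] with a Chebyshev inner iteration attains the exponential rate in $q$. For fixed $p$ and $\sigma$ and small $\mu$, it also attains the optimal order of the total number of Jacobian products. Sections 5 and 6 treat approximate Jacobians and the case $D=0$.

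The reason for the lower bound is as follows. An eigenvector of $T$ is processed with only $q$ Jacobian products, so one combination of the constraints can be deleted without changing its eigenvalue. A new constraint of size $\mu^{1/2}$, put in its place, can turn wrong inertia into correct inertia. An operator of low degree cannot respond strongly to so small a change. Its negative eigenvalues must therefore be tiny, and the same must then hold for some of its positive eigenvalues on problems with correct inertia.

Modifying data in directions that a computation has not examined is the resisting-oracle idea of [11]. The use of Green's functions for Krylov methods is surveyed by Driscoll, Toh, and Trefethen [5].

**1.3. Notation and assumptions.** Norms are Euclidean or spectral, $\operatorname{spr}X$ is the spectral radius of $X$, and $\|r\|_\Sigma=\max_{\lambda\in\Sigma}|r(\lambda)|$. Arithmetic is exact. Unless stated otherwise,

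$$
m<n,\qquad D=\mu I,\qquad 0<\sigma<1,\qquad 0<\mu\le\sigma^2/8.
$$

We write $\rho=(1-\sigma)/(1+\sigma)$ and $\theta=\ln(1/\rho)\ge2\sigma$. Two classes of data are used:

$$
\begin{aligned}
\mathcal U&=\{(H,A): H=H^T,\ \|H\|\le1,\ \|A\|\le1\},\\
\mathcal K_\sigma&=\{(H,A)\in\mathcal U:\ \sigma_m(A)\ge\sigma,\ C\succeq\tfrac12I\},
\end{aligned}
$$

where $\sigma_m(A)$ is the least singular value. A scheme must be *correct* on $\mathcal U$, but its *speed* is measured only on $\mathcal K_\sigma$. The latter class satisfies assumptions (A₁)–(A₃) of [6]. It represents a problem scaled so that $M=I$ and the identity is a Schur-complement preconditioner with condition number at most $\sigma^{-2}$. On this class, $B$ has condition number at most $128/\sigma^2$ (Proposition 4.3).

If $T$ has real positive eigenvalues, let $\kappa(T)$ be the ratio of the largest to the smallest, and let

$$
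\eta_j(T)=\min\{\|r\|_{\operatorname{eig}(T)}:\ \deg r\le j,\ r(0)=1\}.
$$

Greenbaum [7] shows that if $T$ is the preconditioned matrix of a PCG method, then $\eta_j(T)$ equals the worst relative energy-norm error after $j$ iterations, taken over all right-hand sides.

## 2. A general family of reformulations

**Definition 2.1** (scheme). *Let $p,q\ge1$. A scheme of cost $(p,q)$ assigns to each $(H,A)$ a real $N\times N$ matrix $T=T(H,A)$ for which $Tv$ is computed by a fixed sequence of products*

$$
y_i=X_ix_i,\qquad X_i\in\{H,A,A^T\}.
$$

*At most $p$ products involve $H$, and at most $q$ involve $A$ or $A^T$. Each $x_i$ is a fixed linear function of $v,y_1,\dots,y_{i-1}$, and $Tv$ is a fixed linear function of $v$ and all the $y_i$.*

The order $N$ is unrestricted. The linear functions are free of charge and may depend in any way on $\mu$, $\sigma$, the dimensions, and fixed approximations of the data.

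**Definition 2.2** (inertia-revealing scheme). *A scheme is inertia revealing if, for every $(H,A)\in\mathcal U$,*

(I₁) *all eigenvalues of $T$ are real and positive when $\operatorname{eig}_{\min}(C)\ge\frac12$;*

(I₂) *$T$ has a real nonpositive eigenvalue when $\operatorname{eig}_{\min}(C)\le-\frac12$.*

Nothing is required in borderline cases, and $T$ need not be symmetric.

Suppose that $F$ and $G$ are symmetric schemes, that $G$ is always positive definite, and that $F$ is positive definite exactly when the inertia is correct. Then $T=GF$ is inertia revealing, and its cost is the sum of the two costs. In particular, $F$ may be $C$ or $B_+$, each of cost $(1,2)$. The matrix $G$ may be any positive-definite approximation of $P^{-1}$ (or of its condensed counterpart) obtained from a fixed number of linear inner iterations. Inner iterations whose coefficients depend on the vector $v$ are not covered.

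**Lemma 2.3** (dependence on the data). *Let $T$ have cost $(p,q)$.*

(a) *The entries of $T$ are polynomials of degree at most $p$ in the entries of $H$ and at most $q$ in those of $A$.*

(b) *The determinant $\det(\lambda I-T)$ has degree at most $p$ in $h$ along a line $H+hzz^T$, and at most $q$ in $h$ along a line $A+hyz^T$.*

*Proof.* Stack the vectors $x_i$ and $y_i$, and put $\Delta=\operatorname{diag}(X_i)$. There are fixed matrices $E_i$ such that $x=E_1v+E_2y$, $y=\Delta x$, and $Tv=E_3v+E_4y$, with $\Delta E_2$ strictly block lower triangular. Hence

$$
T=E_3+E_4(I-\Delta E_2)^{-1}\Delta E_1.
$$

Each $X_i$ occurs at most once in any term of the finite Neumann expansion, which proves (a). As $\det(I-\Delta E_2)=1$,

$$
\det(\lambda I-T)=\det\begin{pmatrix}\lambda I-E_3&-E_4\\-\Delta E_1&I-\Delta E_2\end{pmatrix}.
$$

On either line the last matrix is affine in $h$, and the coefficient of $h$ has rank at most $p$ or $q$, respectively. ∎

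We use part (a) to define $T$ for complex data, with transposes left unconjugated.

## 3. Lower bounds for inertia-revealing schemes

Throughout this section $T$ is inertia revealing with cost $(p,q)$.

**3.1. A hidden constraint.** Let $A_0=c\,(I\ \ 0)$, where $c=1$ except in section 5. For a unit vector $u\in\mathbb R^m$, define

$$
H_h=\operatorname{diag}(1,\dots,1,h),\qquad A_u(t)=(I-uu^T)A_0+t\,ue_n^T. \tag{3.1}
$$

Put $J_+=[\frac12,1]$, $J_-=[-1,-\frac12]$, and $T_h=T(H_h,A_0)$. For $h\le1$, the condensed matrix of $(H_h,A_0)$ has least eigenvalue $h$.

Let $\Sigma_+$ be the set of all eigenvalues of $T_h$ for $h\in J_+$. By (I₁), it is a compact subset of $(0,\infty)$. Let $\Sigma_-$ be the set of all real nonpositive eigenvalues of $T_h$ for $h\in J_-$. By (I₂), every $h\in J_-$ contributes to $\Sigma_-$.

**Lemma 3.1** (deleting and replacing a constraint). *Let $m>q$ and $h\in J_-$.*

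(a) *Each real eigenvalue of $T_h$ is an eigenvalue of $T(H_h,A_u(0))$ for some unit vector $u$.*

(b) *If $t$ is real and $2\mu\le t^2\le1$, then $(H_h,A_u(t))$ lies in $\mathcal U$ and its condensed matrix satisfies $C\succeq I$.*

*Proof.* Let $v$ be a real eigenvector, and consider the computation of $T_hv$. Choose $u$ orthogonal to the output of every product with $A_0$ and to the input of every product with $A_0^T$. There are at most $q$ such vectors. Replacing $A_0$ by $(I-uu^T)A_0$ then changes none of the products, so $v$ remains an eigenvector with the same eigenvalue.

For (b), the identity $A_0e_n=0$ gives

$$
A_u(t)A_u(t)^T=c^2(I-uu^T)+t^2uu^T,\qquad A_u(t)^TA_u(t)\succeq t^2e_ne_n^T.
$$

Thus $\|A_u(t)\|\le1$ and $C\succeq\operatorname{diag}(1,\dots,1,h+t^2/\mu)\succeq I$. ∎

The next lemma transfers information from wrong inertia to correct inertia. Its constant does not depend on $N$.

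**Lemma 3.2** (comparison of the two spectra). *Let $f=\phi/\psi$, where $\phi$ and $\psi$ are polynomials, $\deg\phi\le\deg\psi=\nu$, and $\psi$ has no positive zero. Then there are $\lambda_-\in\Sigma_-$ and $\lambda_+\in\Sigma_+$ such that $\psi(\lambda_-)\ne0$ and*

$$
|f(\lambda_-)|\le14^{2p\nu}|f(\lambda_+)|.
$$

*Proof.* Write $\det(x\psi(T_h)-\phi(T_h))=\sum_i c_i(h)x^{N-i}$. For fixed $x$, the polynomial $x\psi-\phi$ is a constant times at most $\nu$ linear factors. By Lemma 2.3(b), every $c_i$ therefore has degree at most $p\nu$. The coefficient $c_0(h)=\det\psi(T_h)$ does not vanish on $J_+$.

The matrix polynomial $X(h)=\operatorname{adj}(\psi(T_h))\phi(T_h)$ equals $c_0(h)f(T_h)$ wherever $c_0(h)\ne0$. The $i$th coefficient of its characteristic polynomial is $c_ic_0^{\,i-1}$, which has degree at most $ip\nu$. Newton's identities then give $\deg\operatorname{tr}X(h)^\ell\le\ell p\nu$.

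By (A.2), the Green's function of either interval $J_\pm$ is less than $\ln14$ on the other. Let $h_-$ maximize $|c_0|$ on $J_-$. Then (A.1) gives $\|c_0\|_{J_+}\le14^{p\nu}|c_0(h_-)|$, so $c_0(h_-)\neq0$. Lemma A.1 gives

$$
|c_0(h_-)|\operatorname{spr}f(T_{h_-})\le14^{p\nu}\|c_0\|_{J_+}\|f\|_{\Sigma_+}\le14^{2p\nu}|c_0(h_-)|\,\|f\|_{\Sigma_+}.
$$

Take $\lambda_-$ to be a nonpositive eigenvalue of $T_{h_-}$, and let $\lambda_+$ maximize $|f|$ on $\Sigma_+$. ∎

These lemmas reduce the lower bounds to one growth estimate.

**Proposition 3.3** (bounds for the combined spectrum). *Let $m>q$, and let $\Sigma$ be compact with $\Sigma_+\subseteq\Sigma\subset(0,\infty)$. Suppose that $\Gamma>0$ and $0<\tau\le1$ satisfy*

$$
\operatorname{spr}\,r\big(T(H_h,A_u(t))\big)\le e^{\Gamma\deg r}\|r\|_\Sigma \tag{3.2}
$$

*for all polynomials $r$, all $h\in J_-$, all unit vectors $u$, and all complex $t$ with $|t|\le\tau$. Then*

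$$
\frac{\max\Sigma}{\min\Sigma}\ge\frac{\tau^2e^{-\Gamma}}{4\cdot14^{2p}\mu}. \tag{3.3}
$$

*Moreover, every polynomial $r$ with $r(0)=1$ and $\deg r\le j$ satisfies*

$$
\|r\|_\Sigma\ge\exp\left(-\frac{22\,p\,j\,\Gamma}{\ln(1+\chi)}\right),\qquad
\chi=\frac{\Gamma^2\tau^2}{32\cdot14^{4p}\mu}. \tag{3.4}
$$

*Proof.* Call $R>0$ *admissible* if none of the matrices $T(H_h,A_u(t))$ in (3.2) has an eigenvalue on the circle $|\lambda|=R$ or in $(-\infty,-R]$. For admissible $R$,

$$
\Sigma_-\subseteq[-\gamma,0],\qquad\text{where }\gamma=4R\mu/\tau^2. \tag{3.5}
$$

Indeed, by Lemma 3.1(a), each element of $\Sigma_-$ is an eigenvalue of $X(0)$ for some $X(t)=T(H_h,A_u(t))$. By Lemma 3.1(b) and (I₁), Lemma A.2 applies with $\delta^2=2\mu$.

The choice $r(\lambda)=\lambda$ in (3.2) shows that every $R>e^\Gamma\max\Sigma$ is admissible. Lemma 3.2 with $f(\lambda)=1/\lambda$ gives $\min\Sigma\le14^{2p}\gamma$. This proves (3.3).

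For (3.4), we may assume that $\|r\|_\Sigma<1$ and $\deg r=j\ge1$. Replacing each zero of $r$ by its modulus does not increase $|r|$ on $(0,\infty)$, so we may also assume that

$$
r(\lambda)=\prod_{i=1}^j(1-\lambda/\xi_i),\qquad \xi_i>0.
$$

The first step shows that $r$ cannot have many small zeros. Let $R$ be the least positive number with $|r(R)|=e^{j\Gamma}$. As $|r(\lambda)|\ge e^{j\Gamma}$ for $|\lambda|=R$ and for $\lambda\le-R$, (3.2) shows that $R$ is admissible. Define $\gamma$ by (3.5), and put

$$
a=2\cdot14^{4p}\gamma,\qquad s=R\Gamma^2/4=\chi a.
$$

By (A.2), the Green's function $g$ of $[0,R]$ satisfies $\cosh g(-s)=1+\Gamma^2/2\le\cosh\Gamma$. Since $\|r\|_{[0,R]}=e^{j\Gamma}$, (A.1) gives $r(-s)\le e^{2j\Gamma}$. Concavity of the logarithm now yields

$$
\ln(1+\chi)\sum_i\min(1,a/\xi_i)\le\sum_i\ln(1+\chi a/\xi_i)\le2j\Gamma. \tag{3.6}
$$

The second step finds a point of $\Sigma_+$ at which $|r|$ is not small. Let $\nu$ be the number of zeros with $\xi_i\le a$, let $k=\max(\nu,1)$, and define

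$$
f(\lambda)=(1+\lambda/\gamma)^{-k}\prod_{\xi_i\le a}\frac{\xi_i-\lambda}{\xi_i+\lambda}.
$$

The denominator has degree at most $2k$, and $|f|\ge1$ on $[-\gamma,0]$ away from its zeros. By (3.5) and Lemma 3.2, some $\lambda_+\in\Sigma_+$ has $|f(\lambda_+)|\ge14^{-4pk}$. Every factor of $f$ has modulus at most one on the positive axis. It follows that

$$
\lambda_+\le14^{4p}\gamma=a/2,\qquad \prod_{\xi_i\le a}|1-\lambda_+/\xi_i|\ge14^{-4p\nu}.
$$

For each remaining zero, $\lambda_+/\xi_i\le\frac12$, and so $1-\lambda_+/\xi_i\ge e^{-2\lambda_+/\xi_i}\ge e^{-a/\xi_i}$. Since $4\ln14<11$,

$$
-\ln|r(\lambda_+)|\le11p\sum_i\min(1,a/\xi_i).
$$

Combining this with (3.6) proves (3.4). ∎

**Lemma 3.4** (growth estimate). *Let $\Sigma$ be the union of the spectra of $T$ over $\mathcal K_\sigma$. Then (3.2) holds for every $\tau\in(0,1]$ with $\Gamma=\frac q2(\theta+\tau^2/\sigma)$.*

*Proof.* Let $E=\{t\in\mathbb R:\sigma\le|t|\le1\}$. The proof of Lemma 3.1(b) shows that $(H_h,A_u(t))\in\mathcal K_\sigma$ for $t\in E$. The matrix in (3.2) has degree at most $q\deg r$ in $t$. Since $g_E(t)=\frac12g_{[\sigma^2,1]}(t^2)$, formula (A.2) gives, for $|t|\le\tau$,

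$$
\cosh2g_E(t)\le\frac{1+\sigma^2+2\tau^2}{1-\sigma^2}
=\cosh\theta+\frac{\tau^2}{\sigma}\sinh\theta\le\cosh\Big(\theta+\frac{\tau^2}{\sigma}\Big).
$$

The result follows from Lemma A.1. ∎

**3.2. Bounds for a single KKT system.** Proposition 3.3 concerns eigenvalues that may come from different matrices. The following lemma lets us collect them in one matrix.

**Lemma 3.5** (preserving eigenvalues). *Let $\lambda_1,\dots,\lambda_k$ be eigenvalues of $T(H,A)$ for some $(H,A)\in\mathcal K_\sigma$, and assume that $\min(m,n-m)\ge3k(p+q)$. There is an inertia-revealing scheme $T'$ of cost $(p,q)$, in dimensions with $\min(m',n'-m')\ge p+q$, such that every value of $T'$ on its class $\mathcal K_\sigma$ is a value of $T$ on $\mathcal K_\sigma$ and has $\lambda_1,\dots,\lambda_k$ among its eigenvalues.*

*Proof.* Applying $T(H,A)$ to $k$ corresponding real eigenvectors takes $\ell\le k(p+q)$ products. Let $\mathcal V\subset\mathbb R^n$ be spanned by the following vectors:

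- $x$ and $Hx$, for each product $Hx$;
- $x$, for each product $Ax$;
- $A^Ty$ and $A^+y$, for each product $A^Ty$, where $A^+$ is the pseudoinverse.

Let $\mathcal X$ be the sum of the orthogonal projections of $\mathcal V$ onto $\ker A$ and $\operatorname{range}A^T$, and let $\mathcal Y=A\mathcal X$. Each of the two projections has dimension at most $2\ell$.

Let $H_1$ be the compression of $H$ to $\mathcal X$, and let $A_1:\mathcal X\to\mathcal Y$ be the restriction of $A$. The singular values of $A_1$ lie in $[\sigma,1]$, because $\mathcal X$ splits along $\ker A$ and its orthogonal complement. The condensed matrix $C_1$ of $(H_1,A_1)$ is the compression of $C$, so $C_1\succeq\frac12I$.

For data $(H_2,A_2)$ on $\mathcal X^\perp$ and $\mathcal Y^\perp$, expressed in orthonormal bases, define

$$
T'(H_2,A_2)=T(H_1\oplus H_2,\ A_1\oplus A_2).
$$

Here $m'\ge m-2\ell$ and $n'-m'\ge n-m-2\ell$. A product with a direct sum is one product with its second block plus a fixed linear map, so $T'$ has cost $(p,q)$. The condensed matrix is $C_1\oplus C_2$, which gives (I₁), (I₂), and the assertion about $\mathcal K_\sigma$.

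Finally, none of the $\ell$ products changes. This is immediate for $Hx$ and $Ax$. For $A^Ty$, it holds because $y=AA^+y\in\mathcal Y$ and $A^Ty\in\mathcal X$. The $k$ eigenpairs are therefore preserved. ∎

**Theorem 3.6** (conditioning of an inertia-revealing scheme). *Let $T$ be inertia revealing with cost $(p,q)$, and assume that $\min(m,n-m)\ge3(p+q)$. Then, for some $(H,A)\in\mathcal K_\sigma$,*

$$
\kappa(T(H,A))\ge\frac{\sigma\,\rho^{q/2}}{7\cdot14^{2p}\,q\,\mu}.
$$

*Proof.* Let $\Lambda$ be the largest eigenvalue attained by $T$ on the compact set $\mathcal K_\sigma$. Use Lemma 3.5 to preserve $\Lambda$, and let $\Sigma'$ be the union of the spectra of $T'$ on its class. Then $\max\Sigma'=\Lambda$, and a matrix that attains $\min\Sigma'$ also has the eigenvalue $\Lambda$.

Apply (3.3) and Lemma 3.4 to $T'$ with $\tau^2=\sigma/q$. Then $e^{-\Gamma}=\rho^{q/2}/\sqrt e$, and the result follows from $4\sqrt e<7$. ∎

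**Theorem 3.7** (convergence of the conjugate-gradient method). *Let $T$ be inertia revealing with cost $(p,q)$, let $j\ge1$, and assume that $\min(m,n-m)\ge3(j+1)(p+q)$. Put $\mu_0=\sigma^4/(8\cdot14^{4p})$. Then, for some $(H,A)\in\mathcal K_\sigma$,*

$$
\eta_j(T(H,A))\ge\exp\left(-\frac{22\,p\,q\,j\,\theta}{\ln(1+\mu_0/\mu)}\right). \tag{3.7}
$$

*In particular, if $\mu\le\mu_0^2$ and $\eta_j(T)\le\eta$ throughout $\mathcal K_\sigma$, then*

$$
qj\ge\frac{\ln(1/\mu)\,\ln(1/\eta)}{44\,p\,\theta}. \tag{3.8}
$$

*Proof.* Lemma 3.4 allows $\tau=\sigma$ and $\Gamma=q\theta$ in (3.2), and then $\chi\ge\mu_0/\mu$. Thus (3.4) gives the right-hand side of (3.7) as a lower bound on $\|r\|_{\Sigma'}$, where $\Sigma'$ is the combined spectrum of any scheme $T'$ supplied by Lemma 3.5.

The quantity $\eta_j(T(H,A))$ is an infimum of continuous functions of the data. It is therefore upper semicontinuous and attains a maximum $\eta^*$ on $\mathcal K_\sigma$. It suffices to find $T'$ and $r$, with $r(0)=1$ and $\deg r\le j$, such that $\|r\|_{\Sigma'}\le\eta^*$.

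If $\eta^*=0$, every matrix $T(H,A)$ on $\mathcal K_\sigma$ has at most $j$ distinct eigenvalues. Choose one with the greatest number, and preserve them all. Then $\Sigma'$ contains no other point, and $r$ can be chosen to vanish on $\Sigma'$.

If $\eta^*>0$, let $r$ be optimal for a maximizing pair $(H,A)$. By the alternation theorem, $r$ takes the values $\pm\eta^*$ with alternating signs at $j+1$ eigenvalues. Preserve these eigenvalues. For any value of $T'$ on its class, an optimal polynomial $\tilde r$ is bounded by $\eta^*$ on the whole spectrum, which includes these $j+1$ points. The polynomial $(r-\tilde r)/\lambda$ has degree at most $j-1$ and alternates weakly in sign at $j+1$ points. Hence $\tilde r=r$, and so $\|r\|_{\Sigma'}\le\eta^*$.

This proves (3.7). If $\mu\le\mu_0^2$, then $\ln(1+\mu_0/\mu)\ge\frac12\ln(1/\mu)$, which gives (3.8). ∎

The product $qj$ is the total allowance of Jacobian products. Thus (3.8) excludes any gain in order from using a cheaper preconditioner and taking more outer iterations.

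A setup phase does not affect these conclusions. Suppose that the coefficients of a scheme are computed deterministically from $\ell$ adaptively chosen products, as in eigenvalue estimation or deflation, and that (I₁) and (I₂) hold for the resulting matrix. Apply the construction of Lemma 3.5 to those products at any point of $\mathcal K_\sigma$. The coefficients are then constant as the remaining block varies. Both theorems follow with the dimension requirement increased by $2\ell$.

## 4. Schemes that attain the bounds

**4.1. A Chebyshev constraint preconditioner.** Chebyshev iteration is a standard way to keep an inner solve linear (see, e.g., Wathen and Rees [19]). We use a nonnegative residual polynomial, so that the preconditioner stays positive definite even if the assumed spectral bounds are wrong.

For the construction, let $M$ and $D$ be any positive-definite matrices. Let $\widehat S$ be a positive-definite approximation of $S=D+AM^{-1}A^T$. For even $k\ge2$, let $t_{k/2}$ be the Chebyshev polynomial of degree $k/2$, and put

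$$
\pi(\lambda)=\left[t_{k/2}\Big(\frac{1+\sigma^2-2\lambda}{1-\sigma^2}\Big)\Big/\,t_{k/2}\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big)\right]^2.
$$

Then $\pi(0)=1$, $\pi\ge0$ on $\mathbb R$, and $\pi\le4\rho^k$ on $[\sigma^2,1]$. Define

$$
W=(I-\pi(\widehat S^{-1}S))S^{-1},\qquad G_1=M^{-1}-M^{-1}A^TWAM^{-1},
$$

$$
V=\begin{pmatrix}I&0\\D^{-1}A&I\end{pmatrix},\qquad
G=V^{-1}\begin{pmatrix}G_1&0\\0&D^{-1}\end{pmatrix}V^{-T}.
$$

As $\pi(0)=1$, applying $W$ takes $k-1$ products with $S$ and no solve with $S$. Hence $GB_+$ has cost $(1,2k+4)$.

**Theorem 4.1** (properties of the Chebyshev preconditioner). *For every $A$, it holds that $G\succeq P^{-1}\succ0$. If $\sigma^2\widehat S\preceq S\preceq\widehat S$, then also*

$$
G\preceq\big(1+4\rho^k(1+\alpha)\big)P^{-1},\qquad \alpha=\|D^{-1/2}AM^{-1/2}\|^2.
$$

*For $D=\mu I$, $M=I$, and $\widehat S=(1+\mu)I$, the scheme $GB_+$ is inertia revealing and satisfies $\kappa(GB_+)\le5+25\rho^k/\mu$ on $\mathcal K_\sigma$.*

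*Proof.* Put $C_M=M+A^TD^{-1}A$. Then $B_+=V^T\operatorname{diag}(C,D)V$ and $P=V^T\operatorname{diag}(C_M,D)V$. The Woodbury formula gives

$$
G_1-C_M^{-1}=M^{-1}A^TS^{-1/2}\,\pi(S^{1/2}\widehat S^{-1}S^{1/2})\,S^{-1/2}AM^{-1}\succeq0.
$$

Under the spectral bounds, this difference is at most $4\rho^kM^{-1}\preceq4\rho^k(1+\alpha)C_M^{-1}$. This proves the two matrix inequalities.

On $\mathcal K_\sigma$, the stated choices satisfy the spectral bounds and $\alpha\le1/\mu$. Moreover, $C\preceq C_M\preceq C+2I\preceq5C$, so the eigenvalues of $P^{-1}B_+$ lie in $[\frac15,1]$. ∎

**Corollary 4.2** (the exact threshold). *Fix $p\ge1$, $\sigma$, and $\bar\kappa\ge30$. Let $q^*(\mu)$ be the least $q$ for which, in all sufficiently large dimensions, some inertia-revealing scheme of cost $(p,q)$ has $\kappa(T)\le\bar\kappa$ throughout $\mathcal K_\sigma$. Then*

$$
q^*(\mu)=(2+o(1))\,\theta^{-1}\ln(1/\mu)\qquad\text{as }\mu\to0.
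$$

*Proof.* Taking the least even $k$ with $\rho^k\le\mu$ in Theorem 4.1 gives $q^*\le2\theta^{-1}\ln(1/\mu)+8$. Theorem 3.6 gives $\frac12\theta q^*+\ln q^*\ge\ln(1/\mu)-O(1)$. ∎

With this $k$, PCG reaches error $\eta\le\frac12$ in $O(\ln(1/\eta))$ iterations. Its total number of Jacobian products therefore has the order given by (3.8).

**4.2. The role of the inertia requirement.** We now show that the dependence on $\mu$ comes from the requirement in Definition 2.2. The reformulation below belongs to the family of [4] and is related to those of [10, 16]. The eigenvalue estimates are of the kind given by Rusten and Winther [14].

**Proposition 4.3** (a guaranteed constraint qualification). *Let $\omega=\sigma/4$ and*

$$
K=\begin{pmatrix}\omega H&-A^T\\-A&-\omega^{-1}\mu I\end{pmatrix},\qquad F=K^2+\tfrac12\sigma K.
$$

*For $(H,A)\in\mathcal U$ with $\sigma_m(A)\ge\sigma$, the matrix $F$ is positive definite if and only if $C$ is. On $\mathcal K_\sigma$, it holds that $\kappa(F)\le96/\sigma^2$, $\kappa(K^2)\le576/\sigma^2$, and $\|B\|\,\|B^{-1}\|\le128/\sigma^2$.*

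*Proof.* By Weyl's inequality, the $m$ least eigenvalues of $K$ are at most $\omega-\sigma=-3\sigma/4$. By interlacing, the other $n$ are at least $-\sigma/4$. The map $\lambda\mapsto\lambda(\lambda+\sigma/2)$ makes the first group positive and preserves the signs of the second. The second group is positive exactly when $C\succ0$.

Now let $(H,A)\in\mathcal K_\sigma$, and suppose that $K$ has an eigenvalue $\lambda\in(0,\omega/4)$. Then $H+A^TA/(\omega\lambda+\mu)$ has the eigenvalue $\lambda/\omega<\frac14$, and $\omega\lambda+\mu<\sigma^2/6$. However, for $x=x_0+x_1$ with $x_0\in\ker A$ and $x_1\perp\ker A$,

$$
x^THx+\frac{6}{\sigma^2}\|Ax\|^2\ge\tfrac12\|x_0\|^2-2\|x_0\|\|x_1\|+5\|x_1\|^2\ge\tfrac14\|x\|^2,
$$

a contradiction. Thus $\|K^{-1}\|\le16/\sigma$. Since $\|K\|\le\frac32$, the eigenvalues of $F$ lie in $[\sigma^2/32,3]$, and the bound for $K^2$ follows as well. Finally, $\|B\|\le2$ and $\|B^{-1}\|\le\omega^{-1}\|K^{-1}\|$. ∎

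Both $K^2$ and $F$ have cost $(2,4)$, and each allows the equations on $\mathcal K_\sigma$ to be solved with $O(\sigma^{-1}\ln(1/\eta))$ products. The first satisfies (I₁) but not (I₂). The second reveals the inertia provided that the bound on $\sigma_m(A)$ is guaranteed. The factor $\ln(1/\mu)$ in (3.8) is thus the cost of remaining correct when such a bound may fail, and it is paid even on problems where the bound holds.

## 5. Approximate Jacobians

A preconditioner may have more information than a bound on the Schur complement. It may use exact solves with a matrix $\widetilde A$ close to $A$, as in [2]. To model this, let $\widetilde A=\frac12(I\ \ 0)$, $0<\epsilon\le\frac12$, $\mu\le1/128$, and

$$
\mathcal K^\epsilon=\{(H,A):\ \tfrac12I\preceq H\preceq I,\ \|A-\widetilde A\|\le\epsilon\|\widetilde A\|\}\subset\mathcal K_{1/4}.
$$

These problems are strictly convex and nondegenerate. The scheme may depend on $\widetilde A$ and $\epsilon$, but must still satisfy Definition 2.2.

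**Theorem 5.1** (accuracy required of an approximate Jacobian). *Let $T$ be inertia revealing with cost $(p,q)$.*

(a) *If $\min(m,n-m)\ge3(p+q)$, then some $(H,A)\in\mathcal K^\epsilon$ gives*

$$
\kappa(T)\ge\frac{(\epsilon/8)^q}{16\cdot14^{3p}\mu}.
$$

(b) *If $\min(m,n-m)\ge3(j+1)(p+q)$, then some $(H,A)\in\mathcal K^\epsilon$ gives*

$$
\eta_j(T)\ge\exp\left(-\frac{22pj\,(p\ln14+q\ln(8/\epsilon))}{\ln\big(1+1/(8\cdot14^{4p}\mu)\big)}\right).
$$

*Conversely, for every even $q\ge2$, some inertia-revealing scheme of cost $(1,q)$ has $\kappa(T)\le192(1+\epsilon^q/\mu)$ throughout $\mathcal K^\epsilon$.*

*Proof.* Take $A_0=\widetilde A$ in section 3.1, and let $\Sigma$ be the combined spectrum over $\mathcal K^\epsilon$. Define

$$
A(s,w)=\widetilde A+u(we_n-s\widetilde A^Tu)^T,
$$

so that $A_u(t)=A(1,t)$. For $h\in J_+$ and real $s,w$ with $|s|\le2\epsilon/3$ and $|w|\le\epsilon/3$, the pair $(H_h,A(s,w))$ lies in $\mathcal K^\epsilon$. Let $d=\deg r$, and apply Lemma A.1 three times to $r(T(H_h,A(s,w)))$.

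1. Passing from $h\in J_+$ to $h\in J_-$ multiplies the bound on the spectral radius by at most $14^{pd}$.
2. Passing from real to complex $w$ with $|w|\le\epsilon/3$ multiplies it by at most $(1+\sqrt2)^{qd}$.
3. For fixed complex $t$ with $|t|\le\frac12$, passing along the line $w=st$ from $|s|\le2\epsilon/3$ to $s=1$ multiplies it by at most $(3/\epsilon)^{qd}$.

Hence (3.2) holds with $\tau=\frac12$ and $\Gamma=p\ln14+q\ln(8/\epsilon)$. As $\Gamma>4$, we have $\chi\ge1/(8\cdot14^{4p}\mu)$.

Lemma 3.5 also holds for $\mathcal K^\epsilon$, with a different choice of subspaces. Write $\mathbb R^n=\mathbb R^m\times\mathbb R^{n-m}$, and consider the inputs and outputs of the $\ell$ products. Let $\mathcal Y$ be spanned by those in $\mathbb R^m$ and by the first components of those in $\mathbb R^n$. Let $\mathcal Z$ be spanned by the second components, and put $\mathcal X=\mathcal Y\times\mathcal Z$. Both $\mathcal Y$ and $\mathcal Z$ have dimension at most $2\ell$.

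Compressing $H$ and $A$ to $\mathcal X$ and $\mathcal Y$ preserves the products. The matrix $\widetilde A$ splits into two blocks of the form $\frac12(I\ \ 0)$, so the compression also preserves the inequalities defining $\mathcal K^\epsilon$. The proofs of Theorems 3.6 and 3.7 now give (a) and (b).

For the converse, let $q=2k$ and use iterative refinement of the approximate null-space projector:

$$
U_1=I-\widetilde A^+\widetilde A,\qquad U_{i+1}=U_i-\widetilde A^+AU_i,\qquad
G=U_kU_k^T+\beta I,\qquad \beta=\mu+\epsilon^{q}.
$$

The matrix $G$ is always positive definite, so $GC$ is inertia revealing, with cost $(1,q)$. On $\mathcal K^\epsilon$ we have $\|I-A\widetilde A^+\|\le\epsilon$, which gives $\|AU_i\|\le\epsilon^i/2$ and $\|U_k\|\le2$. Therefore

$$
\operatorname{eig}_{\max}(GC)\le\|U_k^TCU_k\|+\beta\|C\|\le6+3\epsilon^q/\mu.
$$

For any $x$, the vector $z=x-U_kx$ lies in $\operatorname{range}\widetilde A^T$. Thus $\|z\|\le4\|Az\|\le4\|Ax\|+2\epsilon^k\|x\|$. Since $x^TG^{-1}x$ is the minimum of $\|y\|^2+\|x-U_ky\|^2/\beta$ over $y$,

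$$
x^TG^{-1}x\le\|x\|^2+\|z\|^2/\beta\le9\|x\|^2+32\|Ax\|^2/\mu\le32\,x^TCx.
$$

Hence $\operatorname{eig}_{\min}(GC)\ge1/32$. ∎

For fixed $p$, fixed even $q$, and large enough dimensions, bounded conditioning as $\mu\to0$ is therefore possible if and only if $\epsilon=O(\mu^{1/q})$. In particular, no preconditioner for $B_+$ built from $\widetilde A$, $M=I$, and $\mu$ alone removes the ill-conditioning unless $\epsilon=O(\mu^{1/2})$.

## 6. On a zero diagonal block

If $D=0$, the matrices $C$ and $B_+$ are undefined. For this situation, [6, section 5] uses either exact projections or products with a null-space basis. The next result shows that no other formula in our model can take the place of $B_+$, even if conditioning is ignored.

**Theorem 6.1** (no reformulation for equality constraints). *Let $q<m<n$, and let $p$ be arbitrary. No scheme of cost $(p,q)$ has both of the following properties for all $(H,A)\in\mathcal U$ with $A$ of full row rank:*

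(a) *all eigenvalues of $T$ are real and positive if $H$ is positive definite on $\ker A$;*

(b) *$T$ has a real nonpositive eigenvalue if $H$ has a direction of negative curvature in $\ker A$.*

*Proof.* Let $h\in J_-$. By (b), $T_h$ has an eigenvalue $\lambda\le0$. The argument of Lemma 3.1(a) makes $\lambda$ an eigenvalue of $T(H_h,A_u(0))$ for some $u$.

For $0<t\le1$, the matrix $A_u(t)$ has full row rank and its null space is orthogonal to $e_n$. By (a), $T(H_h,A_u(t))$ has positive eigenvalues. Letting $t\to0$ gives $\lambda=0$. Thus the polynomial $\det T_h$ vanishes on $J_-$, and hence identically. This contradicts (a) at $h=1$. ∎

## 7. Summary and further research

For fixed linear schemes that reveal the inertia of all bounded data, the dependence on $\mu$ cannot be removed by reformulation. In large dimensions, with a fixed number of Hessian products per iteration, the doubly augmented system of [6] with a Chebyshev constraint preconditioner is asymptotically optimal in the Jacobian products needed for bounded conditioning. For small $\mu$, it is also optimal in order for the total number of Jacobian products used by PCG.

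The constants in the lower bounds depend exponentially on $p$, and we have not determined the optimal dependence. The bounds do not cover flexible methods, or preconditioners that read the entries of $H$ and $A$. It would be of interest to know whether an adaptive method can retain a useful form of inertia control while paying the factor $\ln(1/\mu)$ only on nearly degenerate problems.

## Appendix. Eigenvalues of matrix polynomials

Let $E$ be a finite union of nondegenerate compact intervals, and let $g_E$ be the Green's function of its complement with pole at infinity, extended by zero on $E$. The Bernstein–Walsh inequality (see Ransford [13, section 5.5]) states that every polynomial $\phi$ satisfies

$$
|\phi(t)|\le e^{g_E(t)\deg\phi}\|\phi\|_E,\qquad t\in\mathbb C. \tag{A.1}
$$

For a single interval,

$$
\cosh g_{[a,b]}(t)=\frac{|t-a|+|t-b|}{b-a}. \tag{A.2}
$$

The two lemmas below are instances of the subharmonicity of spectra, which goes back to Vesentini [18]. We give direct proofs.

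**Lemma A.1.** *Let $X(t)$ be a square matrix polynomial such that $\deg\operatorname{tr}X(t)^\ell\le d\ell$ for all $\ell\ge1$. Then*

$$
\operatorname{spr}X(t)\le e^{d\,g_E(t)}\max_{s\in E}\operatorname{spr}X(s).
$$

*Proof.* Apply (A.1) to $\operatorname{tr}X(t)^\ell$ and take $\ell$th roots. It remains to note that $\limsup_\ell|\operatorname{tr}X^\ell|^{1/\ell}=\operatorname{spr}X$. This holds because $\sum_{\ell\ge0} z^\ell\operatorname{tr}X^\ell=\sum_i(1-z\lambda_i)^{-1}$ has a pole at the reciprocal of every nonzero eigenvalue $\lambda_i$. ∎

The second lemma uses the harmonic measure of a slit disk, as in Beurling's projection theorem [13, section 4.5].

**Lemma A.2.** *Let $X(t)$ be a square matrix polynomial, and let $R,\tau,\delta>0$. Suppose that no eigenvalue of $X(t)$ has modulus $R$ for complex $|t|\le\tau$, and that all eigenvalues are real and nonnegative for real $t$ with $\delta\le|t|\le\tau$. If $-\gamma\in(-R,0]$ is an eigenvalue of $X(0)$, then $\gamma\le2R\delta^2/\tau^2$.*

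*Proof.* Rescale $t$ so that $\tau=1$. We may assume that $\delta<1$, since otherwise the result is immediate. The number of eigenvalues in $|\lambda|<R$ is constant on the closed unit disk. Hence

$$
w(t)=\max\{\operatorname{Re}\sqrt{-\lambda}:\ \lambda\in\operatorname{eig}X(t),\ |\lambda|<R\}
$$

is continuous there, with the principal square root.

The function $\operatorname{Re}\sqrt{-\lambda}$ is nonnegative, harmonic off $[0,\infty)$, and zero on $[0,\infty)$, so it is subharmonic. The eigenvalues are locally analytic in $t$ except at finitely many points. Thus $w$ is subharmonic away from these points, and by continuity it is subharmonic in the whole disk. Also, $w\le\sqrt R$, and $w=0$ on the slits $\pm[\delta,1]$.

On the slit disk, the function

$$
\zeta(t)=\sqrt{\frac{\delta^2-t^2}{1-\delta^2t^2}}
$$

is analytic, with values in $\{|\zeta|<1,\ \operatorname{Re}\zeta>0\}$. Therefore

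$$
v(t)=\frac2\pi\arg\frac{1+i\zeta(t)}{1-i\zeta(t)}
$$

is harmonic, lies between zero and one, and tends to one at every point of the unit circle except $\pm1$. The maximum principle for bounded functions, which allows finitely many exceptional boundary points, gives $w\le\sqrt R\,v$. At $t=0$,

$$
\sqrt\gamma\le\frac4\pi\sqrt R\,\arctan\delta\le\frac4\pi\sqrt R\,\delta,
$$

and $16/\pi^2<2$. ∎
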